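# How Much Can a Marginal Composite Likelihood Integrate? Sharp Rates for Gaussian Multi-Platform Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When the same $n$ objects are measured on $k$ platforms, sparse regressions are often fitted by a marginal composite likelihood, which omits the dependence between platforms. We determine the cost of this omission in a Gaussian model. Each platform has $m$ responses and $p$ predictors, and at most $v$ predictors are active overall. The designs are standard Gaussian with a fixed cross-platform correlation $\tau\in(0,1)$. The errors have bounded covariance and arbitrary cross-platform dependence. Put $t=v\log(ep/v)$, assume $n\gtrsim t+m+\log k$, and let $\tau$ and $v$ be known. Among estimators that use only the composite likelihood function, the minimax prediction error per platform is of order
$$\frac{vm}{n}+\frac{t}{n+k\min(n,p)}.$$
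Integration therefore gives no gain in rate when $p\le n/k$, and gives the full gain of linked individual data when $p\ge n$. Adding irrelevant predictors can lower the minimax error by an unbounded factor. Penalization cannot extract this information. With fixed, well-conditioned working covariances, the best rate over all penalties and posterior means is $(vm+t)/n$ for every $k$, even after tuning among $e^{ct}$ candidates. When $p\ge n\gtrsim kvm$, a polynomial-time thresholding algorithm attains the optimal rate.

**Keywords:** multi-platform; composite likelihood; group sparsity; minimax lower bound; summary statistics

## 1. Introduction

Many studies measure one set of objects with several technologies. The regression coefficients may vary between these platforms while the relevant predictors stay the same. A joint analysis can then share the cost of finding the predictors. Since the dependence between platforms is hard to model, it is common to multiply the platform likelihoods and work with the product.

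Gao and Carroll [1] developed an information criterion on this basis, and Refs. [2,3] gave Bayesian and mixed-norm versions. Qin et al. [4] treated multivariate responses by combining Lasso and group Lasso penalties, in a method called MM-HLR. With $v$ dense active rows and restricted eigenvalues of constant order, their Theorem 1 bounds the prediction error per platform by a multiple of $vm\log(pmk)/n$. The bound allows any dependence between platforms, but it does not decrease with $k$.

For independent errors, a gain from $k$ is well established. Lounici et al. [5] showed that the group Lasso divides the selection cost by the number of tasks, and that its rate is optimal up to a logarithmic factor. The recent multi-task lower bounds in Refs. [6,7] also concern independent errors.

The composite likelihood retains only summary statistics from each platform, so its use is also a form of meta-analysis. For independent studies, Ref. [8] gave conditions under which summaries lose no asymptotic efficiency, and Ref. [9] obtained an oracle property for sparse meta-analysis. Ref. [10] gave multi-task upper bounds when Gram matrices come from proxy samples. Separately, lower bounds for whole classes of penalties are known for coordinate-separable penalties under unfavorable designs [11] and for convex penalties in proportional asymptotics [12].

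These results do not say whether the missing gain in [4] is due to the analysis, the penalty, or the composite likelihood itself. We answer this question for correlated Gaussian designs by proving the matching upper and lower bounds in Table 1. The main result is the third row. We know of no earlier minimax rate for this experiment, or earlier example of its transition between $p=n/k$ and $p=n$.

**Table 1.** Worst-case prediction error per platform, where $t=v\log(ep/v)$. The last three rows are sharp up to constants under Assumptions 1–3, with $\tau$ and $v$ known.

| Estimators | Rate |
|---|---|
| MM-HLR, upper bound in [4] | $vm\log(pmk)/n$ |
| Best penalty, fixed working covariances | $vm/n+t/n$ |
| Best function of the composite likelihood | $vm/n+t/\{n+k\min(n,p)\}$ |
| Benchmark with linked individual data | $vm/n+t/(kn)$ |

Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

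## 2. Methodology

For $k$-tuples of matrices, write $\langle A,A'\rangle=k^{-1}\sum_i\operatorname{tr}(A_i^\top A_i')$ and $\|A\|^2=\langle A,A\rangle$. Products and transposes of tuples are taken platform by platform. The Euclidean, Frobenius and operator norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. A subscript $J\subseteq\{1,\dots,p\}$ selects columns of a design or rows of a coefficient matrix. Throughout, $k\ge2$, $1\le v\le p$, and
$$t=v\log(ep/v),\qquad q=\min(n,p),\qquad \psi=\frac{vm}{n}+\frac{t}{n+kq}.$$
We will use the elementary bounds $\max(v,\log p)\le t\le p$ and $t^2\le4vp$.

### 2.1. Model Setup

As in [4], platform $i$ reports $X_i\in\mathbb R^{n\times p}$ and $Y_i\in\mathbb R^{n\times m}$, with
$$Y_i=X_iB_i+E_i,\qquad i=1,\dots,k. \tag{1}$$
The tuple $B$ belongs to $\mathcal B_v$, the class of tuples whose nonzero rows lie in a common set of size $v$. The loss is $L(\hat B,B)=\|X(\hat B-B)\|^2/n$.

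We let the platforms measure the same underlying predictors with independent measurement noise:
$$X_i=\sqrt\tau\,Z_0+\sigma Z_i,\qquad \sigma^2=1-\tau, \tag{2}$$
where $Z_0,\dots,Z_k$ have independent $N(0,1)$ entries. Up to a constant, the marginal composite log-likelihood is
$$\ell(B,\Sigma)=-\frac n2\sum_i\log|\Sigma_i|-\frac12\sum_i\operatorname{tr}\{(Y_i-X_iB_i)\Sigma_i^{-1}(Y_i-X_iB_i)^\top\}.$$
Knowing this entire function is equivalent to knowing
$$\mathcal T=(G_i,\ X_i^\top Y_i,\ Y_i^\top Y_i)_{i\le k},\qquad G_i=X_i^\top X_i.$$

Fix $K\ge1$. Call an estimator *monotone* if there are deterministic symmetric matrices $K^{-1}I\preceq W_i\preceq KI$ such that, for almost every design and all responses $Y,Y'$,
$$\big\langle (Y-Y')W,\ X\hat B(X,Y)-X\hat B(X,Y')\big\rangle\ge0. \tag{3}$$
Take working covariances $\Sigma_i=W_i^{-1}$. Every global maximizer of $\ell(B,\Sigma)-\Omega(B)$ over $B$ is monotone, as one sees by adding the optimality inequalities at $Y$ and $Y'$. The penalty $\Omega$ may be nonconvex, may take the value $+\infty$, and may depend on the designs. This includes the estimator analyzed in Theorem 1 of [4].

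Composite posterior means are also monotone, for any prior that does not depend on $Y$ and for which they exist. Indeed, $X\hat BW$ is then the gradient of a convex log-partition function of $Y$.

### 2.2. Parameter Estimation

Let $i'=i+1$ for $i<k$, and $k'=1$. With linked data, one could use the instrument
$$U_i=(X_i-X_{i'})/\sigma^2=(Z_i-Z_{i'})/\sigma,$$
which does not contain $Z_0$. Exploiting differences between the designs of correlated equations goes back to Zellner [13]. However, $\mathcal T$ does not contain $X_{i'}^\top Y_i$.

We approximate the columns $J$ of $U_i$ by using the predictors outside $J$. Define
$$V_{iJ}=\frac1{\tau\sigma^2}\left\{\frac{X_{iJ^c}(G_i-G_{i'})_{J^cJ}}{p-|J|}-\sigma^2X_{iJ}\right\}. \tag{4}$$
If $x_{ir}$ is column $r$ of $X_i$, then $\mathbb Ex_{ir}x_{ir}^\top=I$ and $\mathbb Ex_{ir}x_{i'r}^\top=\tau I$. Averaging over the columns outside $J$ therefore turns $V_{iJ}$ into $U_{iJ}$. Moreover, $V_{iJ}^\top(Y_i-X_iB_i)$ can be computed from $\mathcal T$ for every $B_i$.

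For $|S|=v$, let $\hat B^S$ be the platform-wise least squares fit on $S$. For two such sets, put $J=S\cup S'$ and $D=(\hat B^{S'}-\hat B^S)_J$, and define
$$\varphi(S,S')=\frac{\langle V_JD,\ Y-X\hat B^S\rangle}{n\|D\|},\qquad \hat S\in\arg\min_S\max_{S'}\varphi(S,S'), \tag{5}$$
with $\varphi=0$ if $D=0$. Selection by pairwise comparisons follows the general approach of Birgé [14].

Our estimator $\hat B^\star$ is $\hat B^{\hat S}$ if $kq\ge n$ and $t\le c_1p$, where $c_1=c_1(\tau)>0$ is a small constant. Otherwise it is the best-subset estimator, which minimizes $\|Y-XB\|$ over $\mathcal B_v$.

### 2.3. Algorithm

The rule (5) requires an exhaustive search. When $p\ge n\gtrsim kvm$, it can be replaced by iterative hard thresholding [15] with a modified search direction.

**Step 1:** Set $B^{(0)}=0$.

**Step 2:** For each platform, compute
$$\tilde B_i=B_i^{(s)}+\frac1{n\tau\sigma^2}\left(\frac{G_i-G_{i'}}p-\sigma^2I\right)\big(X_i^\top Y_i-G_iB_i^{(s)}\big). \tag{6}$$

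**Step 3:** Obtain $B^{(s+1)}$ by keeping the $v$ rows of $\tilde B$ with the largest sums of squares over platforms and responses, and setting the others to zero. Return to Step 2.

Each iteration uses only $\mathcal T$ and takes $O(kp^2m)$ operations.

## 3. Theoretical Properties

**Assumption 1.** *The designs follow (2), with $\tau\in(0,1)$ fixed.*

**Assumption 2.** *The tuple $E$ is independent of $Z_0,\dots,Z_k$. The rows of each $E_i$ are independent $N_m(0,\Sigma_i^*)$ vectors, with $\Sigma_i^*\preceq I$. The joint law of $E_1,\dots,E_k$ is otherwise arbitrary.*

**Assumption 3.** *For a sufficiently small $c_0=c_0(\tau)>0$, we have $t+m+\log k\le c_0n$.*

The lower bounds need only one error law allowed by Assumption 2, namely
$$E_i=\sqrt\rho\,H_0+\sqrt{1-\rho}\,H_i, \tag{7}$$
where $\rho\in(0,1)$ is any fixed number and $H_0,\dots,H_k$ have independent $N(0,1)$ entries. The estimator may know this law. Positive constants $c,C$ may change between occurrences. They depend only on $\tau$ in the upper bounds, and only on $\tau,\rho,K$ in the lower bounds.

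**Theorem 1.** *Under Assumptions 1–3 with errors (7), every estimator that is a function of $\mathcal T$ satisfies*
$$\sup_{B\in\mathcal B_v}P_B\{L(\hat B,B)\ge c\psi\}\ge\tfrac12.$$
*This remains true if the estimator is also given $X_1,\dots,X_k$.*

**Theorem 2.** *Under Assumptions 1–3, for every $B\in\mathcal B_v$,*
$$P_B\{L(\hat B^\star,B)\le C\psi\}\ge0.9.$$
*If also $p\ge n$ and $kvm\le c_0n$, the same bound holds for $B^{(s)}$ whenever $s\ge\log_2(1+\sqrt n\|B\|)$. Both estimators use only $\mathcal T$, $\tau$ and $v$.*

**Theorem 3.** *Under Assumptions 1–3 with errors (7), fix $N\le e^{ct}$ monotone estimators. Let $\hat B$ be chosen among them by any rule, which may use all the linked data. Then*
$$\sup_{B\in\mathcal B_v}P_B\{L(\hat B,B)\ge c(vm+t)/n\}\ge\tfrac12.$$
*Conversely, the best-subset estimator is monotone. Under Assumptions 1–3, its loss is at most $C(vm+t)/n$ with probability at least $0.9$, for every $B\in\mathcal B_v$.*

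Theorems 1 and 2 show that the composite likelihood supplies an effective sample size of $n+k\min(n,p)$ for selection. Their proofs also give the linked-data benchmark in Table 1, as noted at the end of the proof of Theorem 2. When $p\le n/k$, reducing the data to $\mathcal T$ costs a factor of order $\min\{k,1+\log(ep/v)/m\}$. When $p\ge n$, it costs only a constant factor.

The minimax rate is consequently not monotone in $p$. For example, take $m=v=1$ and $k=\lceil\log n\rceil$. The rate is $(\log n)/n$ at $p=\lceil\sqrt n\rceil$, but $1/n$ at $p=n$. The irrelevant predictors help because their Gram matrices carry information about how the platforms are linked.

Theorem 3 determines how far the bound of [4] can be improved by changing the penalty. The product $m\log(pmk)$ can become the sum $m+\log(ep/v)$, but no gain from $k$ is possible. The theorem covers cross-validation and information criteria over a fixed grid of at most $e^{ct}$ values. This limit is sharp up to the constant in the exponent, since (5) chooses among at most $e^t$ monotone least squares fits.

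## 4. Conclusions and Discussion

In this model there are two separate obstacles to integration. For $p\le n/k$, the composite likelihood has discarded the information that would improve the selection cost. For $p\ge n$, that information is present, but penalized maximization with fixed working covariances cannot use it.

The results concern row sparsity and the design (2), and we have not optimized the dependence on $\tau$ or $\rho$. Theorem 3 treats given covariances, as does the theory in [4]. It does not cover the covariance updates and refitting in their numerical algorithm. For fixed tuning parameters, that algorithm is a function of $\mathcal T$, so Theorem 1 does apply to it. We leave open adaptation to $\tau$ and $v$, and optimal polynomial-time estimation outside the regime of Section 2.3.

## Appendix A. Theoretical Proofs

We use four standard facts.

**(F1)** An $n\times d$ standard Gaussian matrix has largest singular value at most $\sqrt n+\sqrt d+\sqrt{2x}$. If $d\le n$, its smallest is at least $\sqrt n-\sqrt d-\sqrt{2x}$. A centered Gaussian vector with covariance $\preceq I$ of rank at most $d$ has norm at most $\sqrt d+\sqrt{2x}$. Each bound fails with probability at most $e^{-x}$ [16,17].

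**(F2)** If $z_1,\dots,z_d$ are independent standard Gaussian vectors and $A$ is a square matrix, then
$$\Big|\sum_r(z_r^\top Az_r-\operatorname{tr}A)\Big|\le2\|A\|_F(\sqrt{dx}+x)$$
with probability at least $1-2e^{-x}$ ([17], Example 2.12, after symmetrization).

**(F3)** There is a set $\Theta\subset\mathbb R^p$ of $M\ge2$ unit vectors, each with at most $v$ nonzero entries, such that pairwise distances are at least $1/2$ and $\log M\ge c_2t$. Here $c_2>0$ is absolute. For $v\le p/4$, normalize the binary vectors in [18], Lemma 4.10. Otherwise use the Varshamov–Gilbert bound for sign vectors on a fixed support.

**(F4)** If $M\ge2$ and $\mathrm{KL}(P_j\|P_0)\le10^{-4}\log M$ for $1\le j\le M$, every test among $P_0,\dots,P_M$ has maximal error probability at least $0.57$ ([19], Theorem 2.5).

We first prove three lemmas. Let $\Pi_{iJ}$ be the orthogonal projection onto the column space of $X_{iJ}$.

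**Lemma A1.** *Under Assumptions 1–3, there are events $\mathcal A$ and $\mathcal E$, each of probability at least $0.99$, with the following properties for all $i$ and all $|J|\le3v$. The event $\mathcal A$ depends only on $Z_0,\dots,Z_k$, and on it $\Xi=(Z_{0J},Z_{iJ},Z_{i'J})$ satisfies*
$$\|\Xi^\top\Xi/n-I\|_{\rm op}\le\varepsilon:=C\sqrt{(t+\log k)/n}. \tag{A1}$$
*On $\mathcal E$,*
$$\begin{gathered}\|E_i\|_{\rm op}\le2\sqrt n,\qquad \|(U_{1J},\dots,U_{kJ})\|_{\rm op}\le C\sqrt{n+kv},\\ \|U_J^\top E\|^2\le Cn(vm+t/k),\qquad \|\Pi_JE\|^2\le C(vm+t).\end{gathered} \tag{A2}$$

**Proof of Lemma A1.** There are at most $e^{3t}$ sets $J$. Thus (F1), a union bound and Assumption 3 give (A1) and the first two bounds in (A2).

Condition on errors satisfying the first bound. The array $(Z_{iJ}^\top E_i)_i$ is then Gaussian, with dimension at most $3kvm$ and covariance $\preceq4nI$. The same holds for $(Z_{i'J}^\top E_i)_i$. Applying (F1) and a union bound gives the third bound.

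Finally, given the designs, $\Pi_{iJ}E_i$ has covariance $\preceq I$ of rank at most $3vm$. Integrating the union bound from (F1) yields $\mathbb E\max_J\|\Pi_{iJ}E_i\|_F^2\le C(vm+t)$. Average over $i$ and apply Markov's inequality. ∎

We take $c_0$ small enough that $\varepsilon\le\sqrt\tau/4$ and $n\ge8$. On $\mathcal A$, we then have
$$\tfrac n2I\preceq X_{iJ}^\top X_{iJ}\preceq2nI,\qquad \|U_{iJ}^\top X_{iJ}/n-I\|_{\rm op}\le C\varepsilon,\qquad \|(G_i-G_{i'})_{JJ}\|_{\rm op}\le2\varepsilon n. \tag{A3}$$

For $\beta\in\mathbb R^p$, define $B^\beta$ by $B_i^\beta=\beta e_1^\top$ for all $i$, where $e_1$ is the first basis vector of $\mathbb R^m$. Under (7), let $\eta_i$ and $y_i$ denote the first columns of $H_i$ and $Y_i$.

**Lemma A2.** *Suppose that Assumptions 1–3 and (7) hold, that $m\le p$, and that $d=p+m-1\le n/2$. Let $\mathcal L_\beta$ be the law of $(X,\mathcal T)$ under $B^\beta$. If $\|\beta\|_2=\delta$, then*
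$$\mathrm{KL}(\mathcal L_\beta\|\mathcal L_0)\le C\{(n+kp)\delta^2+kn\delta^4\}.$$

**Proof of Lemma A2.** Let $\mathcal F$ consist of $Z_0,\dots,Z_k$ and all columns of $H_0,\dots,H_k$ except the first. Let $P_i$ project onto the span of $X_i$ and the last $m-1$ columns of $Y_i$, and put $Q_i=I-P_i$. The projection $P_i$ is determined by $\mathcal F$ and has rank $d$ almost surely. The observation $(X,\mathcal T)$ is a function, not depending on $\beta$, of
$$\mathcal F\quad\text{and}\quad(P_iy_i,\ \|Q_iy_i\|_2)_{i\le k}.$$

We move part of the signal into the common error. Put
$$g=Z_0\beta/\sqrt\tau,\qquad u=\sqrt\rho\,\eta_0+g,\qquad w_i=X_i\beta-g.$$
Given $\mathcal F$, we have $u\sim N(g,\rho I)$. Given $(\mathcal F,u)$, the $y_i$ are independent $N(u+w_i,(1-\rho)I)$ vectors. Under $\beta=0$, the same description holds with $g=w_i=0$.

Conditionally, $P_iy_i$ and $Q_iy_i$ are independent. The law of $\|Q_iy_i\|_2$ depends on the mean of $Q_iy_i$ only through its length. We may therefore align the two means before bounding its divergence by the Gaussian one. Adjoining $\mathcal F$ and $u$ to the observation and using the chain rule gives
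$$\mathrm{KL}(\mathcal L_\beta\|\mathcal L_0)\le\frac{\mathbb E\|g\|_2^2}{2\rho}+\sum_i\frac{\mathbb E\|P_iw_i\|_2^2+\mathbb E\big(\|Q_i(u+w_i)\|_2-\|Q_iu\|_2\big)^2}{2(1-\rho)}, \tag{A4}$$
where expectations are under $\beta$.

First, $\mathbb E\|g\|_2^2=n\delta^2/\tau$. Next, the covariance between a row of $X_i$ and the corresponding entry of $w_i$ is $\beta-\beta=0$. By joint Gaussianity, $w_i$ is independent of $(X_i,E_i)$, and hence of $P_i$. Its entries are independent with variance $\delta^2(1-\tau)/\tau$. Therefore
$$\mathbb E\|P_iw_i\|_2^2=d\delta^2(1-\tau)/\tau\le Cp\delta^2.$$

For the last term, put $a=Q_i(u+w_i)=\sqrt\rho\,Q_i\eta_0$ and $b=Q_ig$, so that $Q_iu=a+b$. Then
$$(\|a+b\|_2-\|a\|_2)^2\le\frac{(2a^\top b+\|b\|_2^2)^2}{\|a\|_2^2}\le\frac{8(a^\top b)^2+2\|b\|_2^4}{\|a\|_2^2}.$$
Given $\mathcal F$, the vector $a$ is spherical Gaussian in dimension $n-d\ge n/2$. The conditional expectation of the right side is thus
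$$\frac{8\|b\|_2^2}{n-d}+\frac{2\|b\|_2^4}{\rho(n-d-2)}.$$
Since $\|b\|_2\le\|g\|_2$ and $\mathbb E\|g\|_2^4\le3n^2\delta^4/\tau^2$, its expectation is at most $C(\delta^2+n\delta^4)$. Substitution in (A4) proves the lemma. ∎

**Lemma A3.** *Under Assumptions 1–3, fix $J$ with $|J|\le\min(3v,p/2)$. Let $\mathcal F_J$ be generated by $E$ and $Z_{0J},\dots,Z_{kJ}$. Let $D,D'$ be $\mathcal F_J$-measurable tuples of $|J|\times m$ matrices. For $x>0$, put $\alpha=\sqrt{x/p}+x/p$. On $\mathcal A\cap\mathcal E$, outside an event of probability at most $4e^{-x}$,*
$$\big|n^{-1}\langle V_JD,X_JD'\rangle-\langle D,D'\rangle\big|\le C(\varepsilon+\alpha)\|D\|\|D'\|, \tag{A5}$$
$$n^{-1}|\langle V_JD,E\rangle|\le C\left\{\sqrt{\frac{vm+t/k}n}+\alpha\sqrt{\frac1k+\frac vn}\right\}\|D\|. \tag{A6}$$

**Proof of Lemma A3.** By (A2) and (A3), both bounds hold with $U_J$ in place of $V_J$ and $\alpha=0$. It remains to control $V_J-U_J$.

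For an $\mathcal F_J$-measurable tuple $R$, set $F_i=X_{iJ}D_iR_i^\top$ and $F_i'=X_{i'J}D_iR_i^\top$. Expanding (4) gives
$$\langle(V_J-U_J)D,R\rangle=\frac{\sum_{r\notin J}\{\xi_r-\mathbb E(\xi_r\mid\mathcal F_J)\}}{k\tau\sigma^2(p-|J|)},\qquad \xi_r=\sum_i\big(x_{ir}^\top F_ix_{ir}-x_{i'r}^\top F_i'x_{ir}\big).$$
Given $\mathcal F_J$, the $\xi_r$ are independent copies of a quadratic form in the $r$th columns of $Z_0,\dots,Z_k$.

The $(0,0)$ block of this form is $\tau\sum_i(F_i-F_i')$. Its other contributions are multiples of $F_i$ in blocks $(0,i),(i,0),(i,i)$, and multiples of $F_i'$ in blocks $(0,i),(i',0),(i',i)$. All multipliers have absolute value at most one. Hence its Frobenius norm is at most
$$\Phi=\Big\|\sum_i(F_i-F_i')\Big\|_F+3\Big(\sum_i\|F_i\|_F^2\Big)^{1/2}+3\Big(\sum_i\|F_i'\|_F^2\Big)^{1/2}.$$
By (F2), with probability at least $1-2e^{-x}$,
$$|\langle(V_J-U_J)D,R\rangle|\le C\alpha\Phi/k. \tag{A7}$$

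We now bound $\Phi$ on $\mathcal A\cap\mathcal E$. For $R=X_JD'$, both $\|F_i\|_F$ and $\|F_i'\|_F$ are at most $2n\|D_i\|_F\|D_i'\|_F$. Thus $\Phi\le16nk\|D\|\|D'\|$, and (A5) follows.

For $R=E$, the sum $\sum_i(F_i-F_i')$ equals $\sigma^2(U_{1J},\dots,U_{kJ})$ multiplied by the vertical stack of the matrices $D_iE_i^\top$. That stack has Frobenius norm at most $2\sqrt{nk}\|D\|$. By (A2) and (A3), $\Phi\le C\sqrt{n+kv}\sqrt{nk}\|D\|$. Now (A7) gives (A6). ∎

**Proof of Theorem 1.** We start with a reduction to testing. Suppose that $0,B^1,\dots,B^M\in\mathcal B_v$ are at pairwise distance at least $\delta/2$, and that the observation laws satisfy (F4). On $\mathcal A$, their pairwise losses are at least $\delta^2/8$. Choosing the hypothesis nearest to $\hat B$ in the seminorm $\sqrt L$ is then correct whenever $L(\hat B,B)<\delta^2/32$. Under at least one hypothesis, therefore,
$$P_B\{L(\hat B,B)\ge\delta^2/32\}\ge0.57-0.01>\tfrac12. \tag{A8}$$

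The error covariance in (7) is at least $(1-\rho)I$. Even for the linked data, we thus have
$$\mathrm{KL}(P_B\|P_0)\le\frac{nk\|B\|^2}{2(1-\rho)}. \tag{A9}$$
Apply the dense case of (F3), in dimension $kvm$, to tuples of norm $\delta$ supported on the first $v$ rows. Taking $\delta^2=cvm/n$ in (A8) shows that every estimator based on the linked data satisfies
$$\sup_{B\in\mathcal B_v}P_B\{L(\hat B,B)\ge cvm/n\}\ge\tfrac12. \tag{A10}$$

If $m>p$, then $t\le vm$ and (A10) suffices. Otherwise, use the hypotheses $B^\beta$, $\beta\in\delta\Theta$, with $\delta^2=c't/(n+kq)$ and $0<c'\le1$. There are two cases.

If $p+m-1>n/2$, then $q\ge n/4$, and (A9) bounds the divergence by $Cc't$.

If $p+m-1\le n/2$, then $q=p$ and $k\delta^2\le kp/(n+kp)\le1$. Lemma A2 again bounds the divergence by $Cc't$.

For small $c'$, (F4) applies in both cases. Taking the larger of the bounds (A8) and (A10) completes the proof. ∎

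**Proof of Theorem 2.** We treat the three procedures in turn.

*Best subset.* Let $J$ contain the supports of $\hat B$ and $B$. Optimality gives $\|X(\hat B-B)\|\le2\|\Pi_JE\|$. On $\mathcal E$, therefore,
$$L(\hat B,B)\le C(vm+t)/n. \tag{A11}$$
If $kq<n$, this is at most $C\psi$. If $t>c_1p$, then $t^2\le4vp$ implies $t\le4v/c_1$, and the same conclusion follows.

*The rule (5).* Suppose that $kq\ge n$ and $t\le c_1p$. Fix a set $S^*$ of size $v$ containing the support of $B$, and put $\Gamma=B-\hat B^{S^*}$. Since $\mathbb E\|X\Gamma\|^2=\mathbb E\|\Pi_{S^*}E\|^2\le vm$, Markov's inequality and (A3) give $\|\Gamma\|^2\le200vm/n$ on $\mathcal A$, outside an event of probability $0.01$.

For each $S$, set $J=S\cup S^*$ and $D=(\hat B^S-\hat B^{S^*})_J$. Both $D$ and $\Gamma_J$ are $\mathcal F_J$-measurable, because $J$ contains the true support. Apply Lemma A3 with $x=8t$, once with $D'=D$ and once with $D'=\Gamma_J$. The total exceptional probability over all $S$ is at most $8e^{-7t}<0.01$.

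For small $c_0$ and $c_1$, the factor $C(\varepsilon+\alpha)$ in (A5) is at most $1/2$. Also $\alpha^2\le Ct/p$, so the square of the bracket in (A6) is at most $C\{vm/n+t/(kq)\}\le C\psi$. Since $Y-X\hat B^{S^*}=E+X\Gamma$, we obtain
$$\max_S\varphi(S^*,S)\le C\sqrt\psi+\tfrac32\|\Gamma\|\le C\sqrt\psi.$$
On the other hand, whenever $D\ne0$, (A5) gives
$$\varphi(S^*,S)+\varphi(S,S^*)=\frac{\langle V_JD,X_JD\rangle}{n\|D\|}\ge\frac{\|D\|}2.$$
By the definition of $\hat S$, we have $\varphi(\hat S,S^*)\le\max_S\varphi(S^*,S)$. Taking $S=\hat S$ yields $\|\hat B^{\hat S}-\hat B^{S^*}\|\le C\sqrt\psi$. The bound on $\Gamma$ and (A3) now give $L(\hat B^{\hat S},B)\le C\psi$, with probability at least $0.96$.

*Hard thresholding.* Suppose that $p\ge n$ and $kvm\le c_0n$. Then $\log k\le t$, so $\varepsilon^2\le Ct/n$.

For each $|J|\le3v$, take a $1/4$-net of the unit sphere of tuples, with at most $9^{3kvm}$ points. Apply Lemma A3 to all pairs of net points, with $x=C(kvm+t)$ large enough that the total exceptional probability is at most $0.01$. The norm of a linear or bilinear form is at most twice its maximum absolute value on the net. Hence (A5) and (A6) hold for all $J,D,D'$ simultaneously, with doubled constants.

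Here $\alpha^2\le C(kvm+t)/p\le Cc_0$ and $v/n\le1/k$. The factors multiplying the norms in (A5) and (A6) are therefore at most $C\sqrt{c_0}$ and $C\sqrt\psi$, respectively.

The update (6) is $\tilde B=B^{(s)}+n^{-1}\bar V^\top(Y-XB^{(s)})$, where
$$\bar V_i=(\tau\sigma^2)^{-1}X_i\{(G_i-G_{i'})/p-\sigma^2I\}.$$
Comparing with (4),
$$\bar V_{iJ}=\Big(1-\frac{|J|}p\Big)V_{iJ}+X_{iJ}A_{iJ},\qquad A_{iJ}=\frac{(G_i-G_{i'})_{JJ}-\sigma^2|J|I}{p\tau\sigma^2}.$$
By (A3), $\|A_{iJ}\|_{\rm op}\le C\sqrt{nt}/p\le C\sqrt{c_0}$. By (A2) and (A3), $\|X_J^\top E\|^2\le Cn(vm+t)$. Using $t\le p$ and $t^2\le4vp$, we get
$$\|n^{-1}A_J^\top X_J^\top E\|^2\le Ct(vm+t)/p^2\le Cvm/n.$$
For small $c_0$, it follows that for all $J$ and $D$,
$$\|(I-n^{-1}\bar V_J^\top X_J)D\|\le\tfrac14\|D\|,\qquad \|n^{-1}\bar V_J^\top E\|\le C\sqrt\psi.$$

Let $J$ be the union of the supports of $B$, $B^{(s)}$ and $B^{(s+1)}$. Since $B_J^{(s+1)}$ is a best $v$-row approximation of $\tilde B_J$,
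$$\|B^{(s+1)}-B\|\le2\|\tilde B_J-B_J\|\le\tfrac12\|B^{(s)}-B\|+C\sqrt\psi.$$
Thus $\|B^{(s)}-B\|\le2^{-s}\|B\|+C\sqrt\psi$. The claim follows from $\psi\ge1/n$ and (A3). ∎

With linked data, one can use $U_J$ in (5) for every $p$. The same proof, with $\alpha=0$, gives the rate $(vm+t/k)/n$. The matching lower bound follows from (A10), together with (A8) and (A9) applied to $B^\beta$, $\beta\in\delta\Theta$, with $\delta^2=ct/(nk)$.

**Proof of Theorem 3.** The upper bound is (A11). For the lower bound, take $\Theta$ from (F3) and set $\delta^2=\tau\rho\log M/(16n)$. Fix one monotone estimator $\hat B$. Condition on $Z_0,\dots,Z_k$ and on all columns of $H_0,\dots,H_k$ other than $\eta_0$, and suppose that $\mathcal A$ holds.

For $\beta\in\delta\Theta$, put $\mu_\beta=2Z_0\beta/\sqrt\tau$ and $u=\sqrt\rho\,\eta_0+\mu_\beta$. Under $B^\beta$, we have $u\sim N(\mu_\beta,\rho I)$ and
$$y_i=(X_i-2Z_0/\sqrt\tau)\beta+u+\sqrt{1-\rho}\,\eta_i.$$
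The other response columns are fixed. Denote the resulting responses by $Y^{\beta,u}$, and define the success set
$$\mathcal U_\beta=\{u\in\mathbb R^n:\ L(\hat B(X,Y^{\beta,u}),B^\beta)\le c_3\delta^2\}.$$

We claim that these sets are disjoint for small $c_3=c_3(\tau,K)$. Suppose that $u\in\mathcal U_\beta\cap\mathcal U_{\beta'}$ with $h=\beta-\beta'\ne0$. The two response tuples differ by $(a_ie_1^\top)_i$, where $a_i=(X_i-2Z_0/\sqrt\tau)h$.

In terms of $(Z_0h,Z_ih)$, the vectors $a_i$ and $X_ih$ have coefficients $(\sqrt\tau-2/\sqrt\tau,\sigma)$ and $(\sqrt\tau,\sigma)$. These have inner product $-1$, and norms at most $2/\sqrt\tau$ and $1$. Hence (A1) gives
$$a_i^\top X_ih\le-\tfrac n2\|h\|_2^2,\qquad \|a_i\|_2^2\le8n\|h\|_2^2/\tau.$$
Since both fits succeed, their fitted values differ by $(X_ihe_1^\top)_i+R$, where
$$\|R\|\le2\delta\sqrt{nc_3}\le4\|h\|_2\sqrt{nc_3}.$$
The left side of (3) is consequently at most
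$$n\|h\|_2^2\left\{-\frac1{2K}+4K\sqrt{8c_3/\tau}\right\}.$$
This is negative for small $c_3$, contradicting monotonicity. The claim follows.

Let $\gamma=N(0,\rho I)$. By the Cauchy–Schwarz inequality and $\|\mu_\beta\|_2^2\le8n\delta^2/\tau$, the conditional success probability under $B^\beta$ is at most
$$\gamma(\mathcal U_\beta)^{1/2}\exp\{\|\mu_\beta\|_2^2/(2\rho)\}\le\gamma(\mathcal U_\beta)^{1/2}M^{1/4}.$$
Disjointness gives $M^{-1}\sum_\beta\gamma(\mathcal U_\beta)^{1/2}\le M^{-1/2}$. The average conditional success probability is therefore at most $M^{-1/4}$.

Now take $N\le e^{c_2t/8}\le M^{1/8}$ monotone estimators. Remove the conditioning and apply a union bound. For some $\beta$, the probability that any of them succeeds is at most $0.01+M^{-1/8}$.

If $M^{-1/8}\le0.49$, all $N$ estimators have loss at least $ct/n$ with probability at least $1/2$. Otherwise $t$ is bounded by a constant, so $t\le Cvm$. In either case, (A10) applies to the selected estimator. Taking the larger available lower bound proves the theorem. ∎
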